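# Optimal Quantum Query Complexity of Worst-Case and Distributionally Robust Learning with Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to make a model robust is to minimize its largest loss, or its loss under the worst reweighting of the data. For the maximum of $N$ convex losses, it has been open whether quantum algorithms can exploit smoothness. *They can, and we determine by how much.* Suppose the losses are $G$-Lipschitz and $L$-smooth, the domain has radius $R$, and the target error is $\varepsilon$. Put $\kappa=LR^2/\varepsilon$ and $\Gamma=(GR/\varepsilon)^2$. We show that the dimension-free quantum query complexity is $\widetilde\Theta(\min\{N+\sqrt{N\kappa},\ \Gamma+\sqrt{N\Gamma}\})$. The bound $\widetilde O(N+\sqrt{N\kappa})$ extends to distributionally robust optimization over every convex ambiguity set. It equals the classical cost of minimizing the *average* loss, a rate that classical algorithms cannot attain for the maximum. The algorithm tests each iterate on fresh samples drawn from the increments of a multiplicative weights sequence. A barrier method converts every detected error into dual progress.

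## 1 Introduction

Worst-case objectives appear throughout machine learning, from hard-margin classification to learning under distribution shift. Given convex losses $f_1,\ldots,f_N$ and a closed convex subset $\mathcal P$ of the probability simplex $\mathcal S_N$, the task is to solve

$$
\min_{x\in\mathcal X}F(x),\qquad F(x)=\max_{p\in\mathcal P}\sum_{j=1}^Np_jf_j(x). \tag{1}
$$

The choice $\mathcal P=\mathcal S_N$ gives the maximum loss, and the uniform distribution alone gives the average loss. Conditional value at risk and divergence balls lie between these two.

For smooth losses, accelerated variance reduction minimizes the average with $\widetilde O(N+\sqrt{N\kappa})$ queries (Lin et al., 2015; Allen-Zhu, 2017). The maximum is harder: randomized algorithms need $\Omega(N\min\{\kappa,\Gamma\}^{1/3})$ queries (Carmon et al., 2021). The difficulty is that a few losses can become dominant at any time, and they must be found. Quantum computers search quickly, so one may ask:

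> *How fast can a quantum algorithm minimize the maximum of smooth losses?*

Wang, Zhang and Li (2024) gave a quantum algorithm for Lipschitz losses that uses $\widetilde O(\sqrt N\,\Gamma^{5/6}+\Gamma^{4/3})$ queries. They also proved a lower bound of $\widetilde\Omega(\sqrt N\,\Gamma^{1/3})$ for that class. They asked whether this gap can be closed, and whether quantum algorithms can use smoothness to converge faster. As they explain, the classical speedup relies on a mean estimation step that quantum algorithms do not directly improve.

The classical upper bounds for smooth losses are $O(N+N\sqrt\kappa)$ (Nesterov, 2004), $\widetilde O(N\Gamma^{1/3}+\sqrt{N\Gamma})$ when $\kappa=O(\Gamma)$ (Carmon et al., 2021), and $\widetilde O(N+N\kappa^{1/3}+\Gamma)$ (Carmon et al., 2024). Appendix C reviews further related work.

Our approach rests on the fact that *a changing distribution need not be resampled from scratch*. A quantum computer draws $k$ samples from fixed weights with about $\sqrt{Nk}$ queries, so large batches are cheap per sample. We write the current weights as a sum of increments accumulated over dyadic time intervals. Long intervals need many samples, but there are few of them. Short intervals are numerous, but each needs few samples. Every scale then has the same total cost.

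Smoothness enters through lower models of the losses. We couple these models through a barrier, so that correcting a model error raises a bounded potential in proportion to the size of the error. This lets each error pay for the samples used to find it.

**Our contributions.** We answer both questions of Wang, Zhang and Li, up to logarithmic factors.

1. **Smooth robust objectives have the query cost of a classical average.** For every $\mathcal P$, Theorem 4.4 solves (1) with $\widetilde O(N+\sqrt{N\kappa})$ queries. The Lipschitz constant appears only inside logarithms.

   *Remark.* Take $G,L,R=\Theta(1)$ and $N=1/\varepsilon$. We minimize the maximum loss with $\widetilde O(\varepsilon^{-1})$ queries. The best of the earlier upper bounds above is $O(\varepsilon^{-3/2})$, and classical algorithms need $\Omega(\varepsilon^{-4/3})$. Without smoothness, quantum algorithms need $\Omega(\varepsilon^{-2})$ (Garg et al., 2021a).

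2. **Sampling from weight increments enforces all constraints at square root cost.** Theorem 3.3 applies to any learner whose corrected violations sum to at most $B$. It finds a point that nearly satisfies all $N$ constraints using $\widetilde O(\sqrt{NB}+B)$ queries.

3. **The resulting bounds are optimal.** Theorem 5.3 and Corollary 5.4 determine the complexity of the maximum loss for all $N$, $\kappa$ and $\Gamma\ge16$. For sufficiently large $\Gamma$, the rate $N+\sqrt{N\kappa}$ is optimal for every $\mathcal P$ that contains the uniform distribution.

## 2 Problem setup and iterative solver

We write $[N]=\{1,\ldots,N\}$, $a_+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean norm. Inequalities, products, reciprocals and exponentials of vectors are coordinatewise. The notation $\widetilde O$ hides powers of logarithms of the problem parameters and of $1/\delta$, where $\delta$ is the failure probability. It hides no dependence on the dimension.

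Each $f_j:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, with $L$-Lipschitz gradient, where $L>0$. We write $f=(f_1,\ldots,f_N)$. The known set $\mathcal X$ is compact and convex, contains $0$, and lies in the ball of radius $R$ about $0$. An *$\varepsilon$-solution* is a point $x\in\mathcal X$ with $F(x)\le\min_{\mathcal X}F+\varepsilon$. We assume $\Gamma\ge16$.

**Queries.** One query applies the unitary

$$
|j,x,a\rangle\mapsto|j,x,a+(f_j(x),\nabla f_j(x))\rangle,\qquad x\in\mathcal X,
$$

or its inverse, possibly controlled. We count only queries and treat arithmetic as exact. Our algorithms use superposition only over $j$, and only for function values. Wang, Zhang and Li use a value oracle, from which their Proposition 4 obtains a gradient in one query. Our bounds therefore apply under their conventions as well.

**Correction processes.** A *correction process* has a current point $u$ in a convex set and convex functions $\phi_1,\ldots,\phi_N$ on that set. At any known point, $\phi_j$ can be evaluated in superposition over $j$ with $O(1)$ queries. When $\phi_j(u)>0$, we may call $\mathrm{Fix}(j)$, which uses $O(1)$ queries and changes the current point. The *charge* of this call is the value of $\phi_j(u)$ just before it. The process has *budget* $B$ if the charges along every sequence of calls sum to at most $B$. We take $B$ to be a positive integer.

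**Dyadic weights.** Let $T=2^H$ be the smallest power of two with $T\ge\max\{2,\sqrt B\}$, so $T\le2\sqrt B$. The solver accepts points $u_1,\ldots,u_T$. The binary expansion of $t-1$ partitions $[t-1]$ into dyadic intervals of decreasing length. Call this family $\mathcal D_t$. For a dyadic interval $I\subseteq[T]$, define a point $z_I$ and vectors $b_I,A_I,\nu_I\in\mathbb R_{\ge0}^N$ by

$$
z_I=\frac1{|I|}\sum_{t\in I}u_t,\quad
b_I(j)=\frac{|I|}{T}\phi_j(z_I)_+,\quad
A_I=\sum_{J\in\mathcal D_{\min I}}b_J,\quad
\nu_I=e^{A_I}(e^{b_I}-1). \tag{2}
$$

Thus $\nu_I$ is the increase of the exponential weights over $I$. Evaluating one coordinate takes $O(H)$ queries.

Let $\pi_I$ be the distribution on $[N]$ proportional to $\nu_I(j)+1/T$. The distribution $\sigma_t$ draws from $\pi_I$ with probability $|I|/(2T)$ for each $I\in\mathcal D_t$. With the remaining probability, which is at least $1/2$, it draws uniformly.

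**Algorithm 1: Correction with difference sampling**

*Input:* a correction process, $B$, and $\delta\in(0,1/2)$. Set $\Lambda=\lceil CH\ln(2B/\delta)\rceil$ for a large absolute constant $C$.

1. For $t=1,\ldots,T$, repeat the following *sweep* until it accepts.
   - (a) For $n=1,\ldots,\Lambda T$, draw a fresh $j\sim\sigma_t$. If $\phi_j(u)>n/\Lambda$, call $\mathrm{Fix}(j)$ and end the sweep.
   - (b) Use quantum search to look for $j$ with $\phi_j(u)>T$. If one is found, call $\mathrm{Fix}(j)$ and end the sweep.
   - (c) Accept $u_t=u$.
2. Return $z_{[T]}$.

If a call to $\mathrm{Fix}$ would take the total charge above $B$, the algorithm aborts. Samples from each $\pi_I$ are prepared on demand in batches of sizes $1,2,4,\ldots$, and each sample is used once.

## 3 Difference Sampling

Write $a_t(j)=\phi_j(u_t)_+$. The first lemma says what the accepted points must satisfy. The second shows that a sweep checks this condition cheaply.

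**Lemma 3.1.** *Suppose that for every $t\in[T]$,*

$$
\max_ja_t(j)\le T,\qquad \mathbb E_{j\sim\sigma_t}a_t(j)\le\frac1{8H}. \tag{3}
$$

*Then $\max_j\phi_j(z_{[T]})\le\ln(2N+1)$.*

**Lemma 3.2.** *Assume that sampling and search are error-free. Conditionally on the past, a sweep accepts a point violating (3) with probability at most $e^{1-\Lambda/(8H)}$. The entire run draws at most $5\Lambda B$ indices and performs at most $3\sqrt B$ searches.*

Both lemmas are proved in Appendix E. Since the samples are fresh, a sweep only has to be correct about one point. No uniform convergence over the domain is needed.

**Theorem 3.3.** *With probability at least $1-\delta$, Algorithm 1 uses $\widetilde O(\sqrt{NB}+B)$ queries and either aborts or returns $z$ with*

$$
\max_j\phi_j(z)\le\ln(2N+1).
$$

*It never aborts if the process has budget $B$.*

The proof in Appendix E.3 groups intervals by length. About $T/\ell$ intervals have length $\ell$, and together they supply $\widetilde O(B\ell/T)$ samples. By Cauchy–Schwarz, their total cost is $\widetilde O(\sqrt{NB})$ for every $\ell$.

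Projected subgradient descent is a correction process with budget $\widetilde O(\Gamma)$. This gives a bound that does not use smoothness (Appendix B.2).

**Corollary 3.4.** *For $\mathcal P=\mathcal S_N$, an $\varepsilon$-solution can be found with probability at least $1-\delta$ using $\widetilde O(\Gamma+\sqrt{N\Gamma})$ queries.*

## 4 Smooth Losses

For smooth losses we construct a process whose budget is $\widetilde O(N)$, regardless of $G$. Discard every index $j$ for which $p_j=0$ throughout $\mathcal P$. By convexity, $\mathcal P$ then contains a strictly positive vector. For a center $c\in\mathbb R^d$, set

$$
h(y)=\max_{p\in\mathcal P}\langle p,y\rangle,\qquad
\mu=\frac LN,\qquad
\rho(x)=\frac\mu2\|x-c\|^2,\qquad
\Phi(x)=\rho(x)+h(f(x)).
$$

We first minimize $\Phi$ over $\mathcal X$.

**Certificates.** A *model* is a vector $m=(m_1,\ldots,m_N)$ in which $m_j$ is the maximum of a finite nonempty set of tangent planes of $f_j$. Define

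$$
D_m(p)=\min_{x\in\mathcal X}\{\rho(x)+\langle p,m(x)\rangle\},\qquad
\operatorname{gap}_m(x,y,p)=\rho(x)+h(y)-D_m(p).
$$

The gap is jointly convex in $(x,y,p)$ and does not increase when tangents are added. Also, $D_m(p)\le\min_{\mathcal X}\Phi$ for $p\in\mathcal P$.

For $\Delta>0$, put $\tau=\Delta/(8N)$. A *$\Delta$-certificate* is a tuple $(x^0,y^0,p^0,m^0)$, with $x^0\in\mathcal X$ and $p^0\in\mathcal P$, such that

$$
\operatorname{gap}_{m^0}(x^0,y^0,p^0)\le\Delta,\qquad w_js_j^0\ge\tau\quad\text{for all }j. \tag{4}
$$

Here $s^0=y^0-f(x^0)$ and $w_j=\min\{p^0_j,1/N\}$. Since $s^0>0$ and $h$ is monotone, a certificate gives $\Phi(x^0)\le\min_{\mathcal X}\Phi+\Delta$. The second condition says that a loss with little dual weight has a large slack.

**The barrier process.** Given a $\Delta$-certificate and a model $m\ge m^0$, define

$$
\Psi_m(x,y)=\rho(x)+\tfrac18\langle p^0,m(x)\rangle+\tfrac78h(y)-\tau\sum_j\ln\big(y_j-m_j(x)\big) \tag{5}
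$$

for $x\in\mathcal X$ and $y>m(x)$. The process keeps a minimizer $(x,y)$ of $\Psi_m$, starting from $m=m^0$. The call $\mathrm{Fix}(j)$ adds the tangent of $f_j$ at $x$ to $m_j$ and minimizes again. The next two lemmas describe these minimizers and bound the corrected errors.

**Lemma 4.1.** *The function $\Psi_m$ has a minimizer $(x,y)$. At any minimizer, set $s=y-m(x)$ and $p=p^0/8+\tau/s$. Then $p\in\mathcal P$ and $\operatorname{gap}_m(x,y,p)\le2\Delta/7$.*

**Lemma 4.2.** *Along any sequence of calls, the quantities $w_j(f_j(x)-m_j(x))$, each taken just before the call $\mathrm{Fix}(j)$, sum to at most $16\Delta$.*

Appendix F contains the proofs. The term involving $p^0$ in (5) keeps the dual weight of loss $j$ above $p_j^0/8$. This is why progress is proportional to the error, with a coefficient that stays fixed throughout the process.

**Proposition 4.3 (Halving the gap).** *A $3GR$-certificate can be built with $N$ queries. From a $\Delta$-certificate, a $(\Delta/2)$-certificate can be built with probability at least $1-\delta$ using $\widetilde O(N)$ queries.*

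The proof in Appendix F.3 applies Theorem 3.3 to obtain an average of minimizers whose model errors are at most $s^0/8$. Mixing in the old certificate absorbs these errors.

**Theorem 4.4 (Smooth robust optimization).** *For every nonempty closed convex $\mathcal P\subseteq\mathcal S_N$, Algorithm 3 finds an $\varepsilon$-solution of (1) with probability at least $1-\delta$ using*

$$
\widetilde O\big(N+\sqrt{N\kappa}\big)
$$

*queries.*

Proposition 4.3 computes a proximal point to high accuracy with $\widetilde O(N)$ queries. Acceleration needs $O(1+\sqrt{\kappa/N})$ such points. Algorithm 3 appears in Appendix A, and the proof is in Appendix B.1.

## 5 Lower Bounds

We place independent hard instances in orthogonal subspaces. A quantum query can address all of them at once, so we need to convert the query weight spent on one instance into a number of queries. The following lemma, due to Belovs and Yolcu (2023), does this.

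**Lemma 5.1.** *Consider an algorithm that alternates fixed unitaries with calls to a unitary $O_\theta$, which acts as the identity outside the range of a fixed projector $\Pi$. Let $\psi_\theta^t$ be the state before call $t$, and let $W_\theta=\sum_t\|\Pi\psi_\theta^t\|^2$. For every integer $k\ge1$, some algorithm making $k-1$ controlled calls reproduces its output distribution within total variation distance $2\sqrt{W_\theta/k}$, for all $\theta$.*

For orthonormal vectors $v_1,\ldots,v_k\in\mathbb R^{d'}$, put $\gamma=1/(4k^{3/2})$ and

$$
g(z)=\max_{i\le k}\{\langle v_i,z\rangle-i\gamma\},\qquad
\widetilde g(z)=\min_{z'}\Big\{g(z')+\frac2\gamma\|z'-z\|^2\Big\}. \tag{6}
$$

We say that $z$ *solves* this instance if $\langle v_k,z\rangle<-\gamma/4$.

**Lemma 5.2.** *Let $v_1,\ldots,v_k$ be a uniformly random orthonormal family, with $d'$ a sufficiently large polynomial in $k$ and $N$. Suppose an algorithm makes $k-1$ queries to $\widetilde g$, and its query points and output have norm at most $\sqrt N$. Then its output solves the instance with probability at most $1/48$.*

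Appendix G proves both lemmas and combines them as follows.

**Theorem 5.3.** *Let $\mathcal X$ be the ball of radius $R$, in dimension a sufficiently large polynomial in $N$ and $\Gamma$. Suppose a quantum algorithm makes $Q$ queries and finds an $\varepsilon$-solution with probability at least $2/3$ for all convex, $G$-Lipschitz, $L$-smooth losses.*

1. *If $N\le\Gamma/16$ and $\mathcal P$ contains the uniform distribution, then $Q=\Omega(\min\{\Gamma,\ N+\sqrt{N\kappa}\})$.*
2. *If $N>\Gamma/16$ and $\mathcal P=\mathcal S_N$, then $Q=\Omega(\sqrt{N\Gamma})$, even for affine losses.*

The quantity $\Gamma+\sqrt{N\Gamma}$ is $O(\Gamma)$ in the first case and $O(\sqrt{N\Gamma})$ in the second. Corollary 3.4 and Theorem 4.4 therefore match these bounds.

**Corollary 5.4 (Complexity of the maximum loss).** *For all $N\ge1$, $\kappa>0$ and $\Gamma\ge16$, the quantum query complexity of minimizing the maximum loss, in the worst case over the dimension, is*

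$$
\widetilde\Theta\Big(\min\big\{N+\sqrt{N\kappa},\ \Gamma+\sqrt{N\Gamma}\big\}\Big).
$$

Up to logarithmic factors, smoothness helps exactly when $N\ll\Gamma$ and $N\kappa\ll\Gamma^2$. Part 1 of Theorem 5.3 also applies to the average loss. For $N\le\Gamma/16$, it shows that the better of stochastic gradient descent and accelerated variance reduction is near-optimal among dimension-free quantum algorithms.

## 6 Conclusion

We have determined the quantum query complexity of minimizing the maximum of smooth convex losses, up to logarithmic factors. The accelerated upper bound holds for arbitrary convex ambiguity sets. It combines a barrier process of budget $\widetilde O(N)$ with a sampler for the increments of exponential weights.

These results concern queries. The barrier process solves an explicit convex program after every correction, and we do not claim a matching running time. Our lower bounds also require high dimension. A time-efficient version of the algorithm and the optimal rates in low dimension remain open.

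## A Algorithms

**Algorithm 2: Halving the gap**

*Input:* a $\Delta$-certificate $(x^0,y^0,p^0,m^0)$.

1. Represent the current point of the barrier process as $u=(x,y,p,\xi)$, where $p$ is as in Lemma 4.1 and $\xi=m(x)$. Treating $\xi$ as a separate coordinate, define
$$\phi_j(u)=8\ln(2N+1)\,w_j\,(f_j(x)-\xi_j)/\tau.$$
2. Run Algorithm 1 with $B=\lceil1024N\ln(2N+1)\rceil$. Let $(\bar x,\bar y,\bar p,\bar\xi)$ be its output, and let $m'$ be the final model.
3. Return $(x',y',p',m')$, where
$$x'=\tfrac78\bar x+\tfrac18x^0,\qquad y'=\tfrac78\bar y+\tfrac18y^0+\tfrac\Delta8\mathbf 1,\qquad p'=\tfrac78\bar p+\tfrac18p^0.$$

**Algorithm 3: Accelerated robust optimization**

1. Set $k=\lceil2\sqrt{\kappa/N}\rceil$, $\Delta_*=\varepsilon/(32k^4)$, and $x_0=v_0=0$.
2. For $t=1,\ldots,k$:
   - (a) Set $\theta_t=2/(t+1)$ and $c_t=(1-\theta_t)x_{t-1}+\theta_tv_{t-1}$.
   - (b) Build a $3GR$-certificate for the center $c_t$. Apply Algorithm 2 until $\Delta\le\Delta_*$, and let $x_t$ be the first component of the resulting certificate.
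   - (c) Set $v_t=x_{t-1}+(x_t-x_{t-1})/\theta_t$.
3. Return $x_k$.

## B Query Complexity Analysis

Let $x^\star$ minimize $F$ over $\mathcal X$.

### B.1 Smooth losses

**Proof of Theorem 4.4.** Algorithm 3 calls Algorithm 2 a total of $O(k\log(k\Gamma))$ times. Divide the failure probability equally among these calls. By Proposition 4.3, with probability at least $1-\delta$ they all succeed and use $\widetilde O(kN)=\widetilde O(N+\sqrt{N\kappa})$ queries in total.

Fix $t$, and let $x^+$ minimize $\Phi$ over $\mathcal X$ for the center $c_t$. Strong convexity gives $\|x_t-x^+\|\le\sqrt{2\Delta_*/\mu}$. For $z\in\mathcal X$, it also gives

$$
\Phi(z)\ge\Phi(x_t)-\Delta_*+\frac\mu2\|z-x^+\|^2\ge\Phi(x_t)+\frac\mu2\|z-x_t\|^2-\eta,
$$

where $\eta=\Delta_*+2R\sqrt{2\mu\Delta_*}$. The second inequality uses $\|z-x_t\|\le2R$. Hence

$$
F(x_t)\le F(z)+\frac\mu2\big(\|z-c_t\|^2-\|z-x_t\|^2\big)+\eta.
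$$

Take $z=(1-\theta_t)x_{t-1}+\theta_tx^\star$. Then $z-c_t=\theta_t(x^\star-v_{t-1})$ and $z-x_t=\theta_t(x^\star-v_t)$. With $E_t=F(x_t)-F(x^\star)\ge0$, convexity yields

$$
\frac{E_t}{\theta_t^2}+\frac\mu2\|x^\star-v_t\|^2
\le\frac{1-\theta_t}{\theta_t^2}E_{t-1}+\frac\mu2\|x^\star-v_{t-1}\|^2+\frac\eta{\theta_t^2}.
$$

We have $\theta_1=1$, and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$ for $t\ge2$. Telescoping gives

$$
E_k\le\frac{2\mu R^2}{(k+1)^2}+k\eta.
$$

Finally, $\mu R^2=\kappa\varepsilon/N\le k^2\varepsilon/4$. The first term is therefore at most $\varepsilon/2$, and $\eta\le\Delta_*+k\sqrt{2\varepsilon\Delta_*}\le\varepsilon/(2k)$. ∎

### B.2 Lipschitz losses

**Proof of Corollary 3.4.** For a level $\lambda$, define

$$
\phi_j(x)=\frac{4\ln(2N+1)}\varepsilon\Big(f_j(x)-\lambda-\frac\varepsilon4\Big).
$$

Start at $x=0$. Let $\mathrm{Fix}(j)$ replace $x$ by the projection $x'$ of $x-\eta\nabla f_j(x)$ onto $\mathcal X$, with $\eta=\varepsilon/(2G^2)$. If $\lambda\ge F(x^\star)$, then

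$$
\|x'-x^\star\|^2\le\|x-x^\star\|^2-2\eta(f_j(x)-\lambda)+\eta^2G^2
=\|x-x^\star\|^2-2\eta\Big(f_j(x)-\lambda-\frac\varepsilon4\Big).
$$

In this case the process has budget $B=\lceil4\Gamma\ln(2N+1)\rceil$.

Run Algorithm 1 with this $B$. An abort proves $\lambda<F(x^\star)$. Otherwise, with high probability, it returns a point with $F\le\lambda+\varepsilon/2$.

Compute $F(0)$ by quantum maximum finding, and bisect the interval $[F(0)-GR,F(0)]$. The lower endpoint stays at most $F(x^\star)$. We always hold a point whose value exceeds the upper endpoint by at most $\varepsilon/2$. After $O(\log\Gamma)$ steps, the interval has length at most $\varepsilon/2$ and this point is an $\varepsilon$-solution. Theorem 3.3 and a union bound finish the proof. ∎

## C Related work

**Robust objectives.** Ball acceleration gives the near-optimal classical bound $\widetilde O(N\Gamma^{1/3}+\Gamma)$ for Lipschitz losses (Carmon et al., 2021; Asi et al., 2021). Carmon and Hausler (2022) extend this method to group and divergence-based ambiguity sets. Lan and Zhang (2023) handle general ambiguity sets in $O(1+\sqrt\kappa)$ rounds, each involving all the losses. The closest quantum work is Wang, Zhang and Li (2024), which combines ball acceleration with batch sampling.

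**Sampling.** Reweighting violated constraints is the basis of the algorithm of Clarkson (1995). Testing a mistake-bounded learner on new samples appears in Angluin (1988). Ma et al. (2026) analyze fresh, residual-dependent samples at the current iterate for ridge regression. Carmon et al. (2019) sample from differences of iterates to reduce variance, and the dyadic decomposition is that of Bentley and Saxe (1980). Bouland et al. (2023) amortize quantum Gibbs sampling when the weights are guaranteed to change slowly. In Algorithm 1, an individual weight can change by a constant factor at every step.

**Dual progress and acceleration.** Lemma 4.2 is an analogue of the progress bound for dual coordinate ascent (Shalev-Shwartz and Zhang, 2013). Condition (4) is a version of the wide neighborhood of long-step interior point methods (Wright, 1997). The outer loop is the accelerated proximal point method of Güler (1992), with the regularization $L/N$ used for finite sums by Lin et al. (2015).

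**Lower bounds.** Woodworth and Srebro (2016) prove classical lower bounds for finite sums, and Carmon et al. (2021) prove them for the maximum. For smooth finite sums, Zhang et al. (2024) give dimension-dependent quantum speedups and a quantum lower bound of $\widetilde\Omega(N+N^{3/4}\kappa^{1/4})$. Lemma 5.2 uses Nemirovski's function, local smoothing as in Guzmán and Nemirovski (2015), and the hybrid argument of Garg et al. (2021a,b). We prove Lemmas 5.1 and 5.2 in the forms needed here and do not claim them as new.

## D Preliminaries

We use two known primitives.

**Search** (Boyer et al., 1998; Dürr and Høyer, 1996). Given quantum access to $N$ numbers, $O(\sqrt N\log(1/\delta))$ evaluations suffice to find the largest with probability at least $1-\delta$. In particular, we can find an entry above a threshold if one exists. We verify any returned entry with one more evaluation.

**Batch sampling** (Hamoudi, 2022). Given quantum access to a nonzero $w\in\mathbb R^N_{\ge0}$, one can produce $k$ indices with $\widetilde O(\sqrt{Nk})$ evaluations. Their joint law is within total variation distance $\delta$ of $k$ independent draws from $w/\|w\|_1$. The cited result covers $k\le N$. For $k>N$, it suffices to read all of $w$.

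## E Difference Sampling Analysis

### E.1 Total weight

**Proof of Lemma 3.1.** Suppose $I$ has left half $I'$ and right half $I''$. Then $A_{I'}=A_I$ and $A_{I''}=A_I+b_{I'}$. Convexity of $(\phi_j)_+$ gives $b_I\le b_{I'}+b_{I''}$, so

$$
\nu_I\le\nu_{I'}+\nu_{I''}.
$$

Let $Z=\sum_t\|\nu_{\{t\}}\|_1$. By induction, for every dyadic length $\ell$,

$$
\sum_{|I|=\ell}\|\nu_I\|_1\le Z. \tag{7}
$$

For $I\in\mathcal D_t$, the family $\mathcal D_{\min I}$ consists of the members of $\mathcal D_t$ to the left of $I$. The increments therefore telescope to $e^{A_{\{t\}}}=\mathbf 1+\sum_{I\in\mathcal D_t}\nu_I$. Since $a_t/T\le1$ and $e^r-1\le2r$ on $[0,1]$,

$$
\|\nu_{\{t\}}\|_1\le\frac2T\Big(\langle\mathbf 1,a_t\rangle+\sum_{I\in\mathcal D_t}\langle\nu_I,a_t\rangle\Big). \tag{8}
$$

Condition (3) and the mixture weights of $\sigma_t$ give

$$
\langle\mathbf 1,a_t\rangle\le\frac N{4H},\qquad
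\langle\nu_I,a_t\rangle\le\frac{T}{4H|I|}\Big(\|\nu_I\|_1+\frac NT\Big).
$$

An interval $I$ belongs to $\mathcal D_t$ exactly when it is a left half and $t$ lies in the corresponding right half. This happens for $|I|$ values of $t$. There are $T-1$ left halves, of $H$ different lengths. Summing (8) and applying (7), we obtain

$$
Z\le\frac1{2H}\Big(N+\sum_{I\text{ a left half}}\big(\|\nu_I\|_1+N/T\big)\Big)\le\frac{2N+HZ}{2H}.
$$

Thus $Z\le2N$. Since $A_{[T]}=0$, inequality (7) gives $e^{\phi_j(z_{[T]})_+}-1\le2N$ for every $j$. ∎

### E.2 The sequential test

**Proof of Lemma 3.2.** Unread samples in a batch are independent of everything the algorithm has used. Conditionally on the past, the point $u$ and the distribution $\sigma_t$ are therefore fixed, and the draws of the sweep are independent.

Let $a(j)=\phi_j(u)_+$. If $\max_ja(j)>T$, step (b) prevents acceptance. Otherwise, for each $j$, at least $\Lambda a(j)-1$ integers $n\in[\Lambda T]$ satisfy $n<\Lambda a(j)$. The probability of passing step (a) is

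$$
\prod_{n=1}^{\Lambda T}\Big(1-\Pr_{j\sim\sigma_t}[\Lambda a(j)>n]\Big)\le\exp\big(1-\Lambda\,\mathbb E_{\sigma_t}a\big).
$$

This proves the first claim.

A sweep ending in a call of charge $r$ draws at most $\Lambda r$ indices, whether the call occurs in step (a) or in step (b). At most $T$ sweeps end by accepting or aborting, and each draws at most $\Lambda T$ indices. The total is at most $\Lambda(B+T^2)\le5\Lambda B$.

Each search leads to acceptance, an abort, or a charge greater than $T$. Hence there are at most $T+B/T\le3\sqrt B$ searches. ∎

### E.3 The cost of sampling

**Proof of Theorem 3.3.** First assume that sampling and search are error-free. There are at most $5\Lambda B$ sweeps. For large $C$, Lemma 3.2 and a union bound show that every accepted point satisfies (3), except with probability $\delta/3$. Lemma 3.1 then gives the output guarantee.

Evaluations of drawn indices and calls to $\mathrm{Fix}$ cost $O(\Lambda B)$ queries. The searches cost $\widetilde O(\sqrt{NB})$.

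Let $k_I$ be the number of samples used from $\pi_I$. Because batch sizes double, preparing them costs $\widetilde O(\sqrt{Nk_I})$ queries. Fix a length $\ell$. Each $\mathcal D_t$ contains at most one interval of that length, so $\sum_{|I|=\ell}k_I$ is stochastically dominated by a binomial variable with $5\Lambda B$ trials and success probability $\ell/(2T)$. Its mean is at least $\Lambda$. By a Chernoff bound,

$$
\sum_{|I|=\ell}k_I\le5\Lambda B\ell/T
$$

holds for all $H$ lengths, except with probability $He^{-\Lambda/3}\le\delta/3$.

Only the $T/(2\ell)$ left halves of length $\ell$ are ever sampled. Cauchy–Schwarz gives

$$
\sum_{|I|=\ell}\sqrt{Nk_I}\le\sqrt{N\cdot\frac T{2\ell}\cdot\frac{5\Lambda B\ell}T}=O(\sqrt{N\Lambda B}).
$$

Summing over lengths proves the query bound.

Now give each of the $O(\Lambda B)$ subroutine calls an error probability that is a sufficiently small multiple of $\delta/(\Lambda B)$. The actual run can be coupled to agree with the error-free run except with probability $\delta/3$. Finally, an abort exhibits a permitted sequence of calls whose charges exceed $B$, which is impossible for a process of budget $B$. ∎

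## F Barrier Analysis

### F.1 Minimizers of the barrier

**Proof of Lemma 4.1.** Write $s=y-m(x)$. Since $h(y)\ge\langle p^0,y\rangle$,

$$
\Psi_m(x,y)\ge D_m(p^0)+\sum_j\big(\tfrac78p_j^0s_j-\tau\ln s_j\big). \tag{9}
$$

Condition (4) implies $p^0>0$. The right side therefore tends to infinity when any $s_j$ tends to zero or infinity. As $\mathcal X$ is compact, a minimizer exists.

Optimality in $y$ gives $q:=\tfrac87\tau/s\in\partial h(y)$. This means that $q\in\mathcal P$ and $\langle q,y\rangle=h(y)$. Hence $p=\tfrac18p^0+\tfrac78q\in\mathcal P$.

At $x$, the functions $\Psi_m(\cdot,y)$ and $\rho+\langle p,m(\cdot)\rangle$ have the same directional derivatives. So $x$ also minimizes the second function, which is convex, over $\mathcal X$. Put

$$
U=\rho(x)+\langle p^0,m(x)\rangle,\qquad E=h(y)-\langle p^0,m(x)\rangle.
$$

Using $\tfrac78\langle q,m(x)\rangle=\tfrac78h(y)-N\tau$, we get

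$$
D_m(p)=U+\tfrac78E-\tfrac\Delta8.
$$

On the other hand, (4) gives

$$
U\ge D_{m^0}(p^0)\ge\Phi(x^0)-\Delta\ge D_m(p)-\Delta.
$$

Together these imply $E\le9\Delta/7$. Therefore

$$
\operatorname{gap}_m(x,y,p)=U+E-D_m(p)=\frac{E+\Delta}8\le\frac{2\Delta}7.\qquad∎
$$

### F.2 The correction budget

**Proof of Lemma 4.2.** Let $V(m)=\min\Psi_m$.

*Step 1 (range of the potential).* Evaluate (5) at $(x^0,y^0)$. Since $m(x^0)\le f(x^0)<y^0$,

$$
V(m)\le\rho(x^0)+h(y^0)-\tau\sum_j\ln s_j^0.
$$

The $j$th summand in (9) has minimum $\tau\big(1+\ln\frac{7p_j^0}{8\tau}\big)$. This is at least $-\tau\ln s_j^0$, because $p_j^0s_j^0\ge\tau$ and $1+\ln(7/8)>0$. Thus

$$
V(m)\ge D_{m^0}(p^0)-\tau\sum_j\ln s_j^0.
$$

By (4), the potential stays in a fixed interval of length at most $\Delta$.

*Step 2 (a new tangent raises the model nearby).* Let $e=f_j(x)-m_j(x)>0$, and let $g$ be the tangent of $f_j$ at $x$. For any old tangent $g^\circ$, the affine function $g-g^\circ$ has value $e^\circ\ge e$ at $x$. Smoothness gives

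$$
g(z)-g^\circ(z)\ge g(z)-f_j(z)\ge-\frac L2\|z-x\|^2\qquad\text{for all }z\in\mathbb R^d.
$$

Write $a$ for the gradient of $g-g^\circ$. Taking $z=x-a/L$ shows that $\|a\|^2\le2Le^\circ$. Consequently, whenever $\|z-x\|^2\le e/(8L)$,

$$
g(z)-g^\circ(z)\ge e^\circ-\tfrac12\sqrt{ee^\circ}\ge e/2.
$$

This holds for every old tangent, so the new model $m'$ satisfies $m'_j\ge m_j+e/2$ on that ball.

*Step 3 (progress).* The function $\Psi_m-\rho$ is jointly convex, and raising the model can only raise the logarithmic term. For every $(z,y')$ in the domain of $\Psi_{m'}$, it follows that

$$
\Psi_{m'}(z,y')\ge V(m)+\frac\mu2\|z-x\|^2+\frac{p_j^0}8\big(m'_j(z)-m_j(z)\big).
$$

Both added terms are nonnegative. Inside the ball of Step 2, the second is at least $p_j^0e/16$. Outside it, the first is at least $\mu e/(16L)=e/(16N)$. Hence $V(m')-V(m)\ge w_je/16$. Summing over calls and using Step 1 proves the lemma. ∎

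### F.3 Constructing certificates

**Proof of Proposition 4.3.** *Initialization.* Set $\Delta=3GR$. Let $x^0$ minimize $\rho$ over $\mathcal X$, and let $m^0$ consist of the $N$ tangents at $x^0$. Choose

$$
p^0\in\arg\max_{p\in\mathcal P}\Big\{\langle p,f(x^0)\rangle+\tau\sum_j\ln p_j\Big\},\qquad
y^0=f(x^0)+\tau/p^0+N\tau\mathbf 1.
$$

The maximizer is strictly positive, and $w_js_j^0\ge\tau$ by construction.

First-order optimality says that $p^0$ maximizes $\langle p,f(x^0)+\tau/p^0\rangle$ over $\mathcal P$. So $h(y^0)=\langle p^0,f(x^0)\rangle+2N\tau$. The Lipschitz bound gives

$$
D_{m^0}(p^0)\ge\rho(x^0)+\langle p^0,f(x^0)\rangle-2GR.
$$

The gap is thus at most $\Delta/4+2GR\le\Delta$.

*Halving.* The functions $\phi_j$ in Algorithm 2 are convex. By Lemma 4.2, the charges sum to at most

$$
8\ln(2N+1)\cdot16\Delta/\tau=1024N\ln(2N+1).
$$

Theorem 3.3 applies. With probability at least $1-\delta$, the run uses $\widetilde O(N)$ queries and its output satisfies

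$$
f_j(\bar x)-\bar\xi_j\le\frac\tau{8w_j}\le\frac{s_j^0}8\qquad\text{for all }j. \tag{10}
$$

By Lemma 4.1, every accepted point has gap at most $2\Delta/7$. This remains true under the final model $m'$. Convexity and the identity $h(y+r\mathbf 1)=h(y)+r$ give

$$
\operatorname{gap}_{m'}(x',y',p')\le\frac78\cdot\frac{2\Delta}7+\frac\Delta8+\frac\Delta8=\frac\Delta2.
$$

It remains to check the slacks. Let $\bar s=\bar y-\bar\xi$. Every accepted point has $p\ge\tau/s$, so Jensen's inequality gives $\bar p_j\bar s_j\ge\tau$. By convexity of the losses and (10),

$$
s':=y'-f(x')\ge\tfrac78\big(\bar s-\tfrac18s^0\big)+\tfrac18s^0+\tfrac\Delta8\mathbf 1\ge\tfrac78\bar s+N\tau\mathbf 1.
$$

Therefore $p'_js'_j\ge(7/8)^2\tau\ge\tau/2$ and $s'_j/N\ge\tau$. This is the second condition of (4) with $\Delta/2$ in place of $\Delta$. ∎

## G Lower Bound Analysis

### G.1 From query weight to queries

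**Proof of Lemma 5.1.** Let $\psi$ be the initial state and $\omega_\theta$ the final state. Define $\chi_\theta=\bigoplus_t\Pi\psi_\theta^t$, so that $\|\chi_\theta\|^2=W_\theta$. One call applies $O_\theta$ to all summands at once.

Only oracle calls change inner products between runs on different inputs. Telescoping gives

$$
\langle\psi,\psi\rangle+\langle O_\theta\chi_\theta,O_{\theta'}\chi_{\theta'}\rangle
=\langle\omega_\theta,\omega_{\theta'}\rangle+\langle\chi_\theta,\chi_{\theta'}\rangle.
$$

After enlarging the space if necessary, there is therefore a unitary $S$, independent of $\theta$, that maps $\psi\oplus O_\theta\chi_\theta$ to $\omega_\theta\oplus\chi_\theta$.

Consider the vector $k^{-1/2}(\psi\oplus\cdots\oplus\psi\oplus\chi_\theta)$, with $k$ copies of $\psi$. For $i=1,\ldots,k$, apply $O_\theta$ to the last summand, and then apply $S$ to the $i$th and last summands. The result is $k^{-1/2}(\omega_\theta\oplus\cdots\oplus\omega_\theta\oplus\chi_\theta)$.

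Now run the same operations with the last summand initially zero. This initial vector is a unit vector independent of $\theta$, and the first oracle call can be omitted. The final state is within distance $2\sqrt{W_\theta/k}$ of $k^{-1/2}(\omega_\theta\oplus\cdots\oplus\omega_\theta\oplus0)$. Measuring the latter state gives the original output distribution. ∎

### G.2 A single chain

The function $\widetilde g$ in (6) is the Moreau envelope of the $1$-Lipschitz convex function $g$, with parameter $\gamma/4$. It is convex, $1$-Lipschitz and $(4/\gamma)$-smooth, and $g-\gamma/8\le\widetilde g\le g$. The minimizer in (6) lies within $\gamma/4$ of $z$. Hence the value and gradient of $\widetilde g$ at $z$ depend only on $g$ in that ball. For $k=1$, the function $\widetilde g$ is affine.

**Proof of Lemma 5.2.** Let $g_t$ keep only the first $t$ terms of $g$, and let $O_t$ be the oracle for its envelope. Fix $z$ with $\|z\|\le\sqrt N$, and condition on $v_1,\ldots,v_{t-1}$. By Chebyshev's inequality and a union bound,

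$$
\Pr\Big[\max_{i\ge t}|\langle v_i,z\rangle|>\gamma/4\Big]\le\zeta:=\frac{16kN}{\gamma^2(d'-k)}.
$$

Outside this event, every $z'$ within $\gamma/4$ of $z$ and every $i>t$ satisfy

$$
\langle v_i,z'\rangle-i\gamma\le-\gamma/2-t\gamma\le\langle v_t,z'\rangle-t\gamma.
$$

So $g=g_t$ on that ball, and the true oracle $O$ agrees with $O_t$ at $z$.

Consider the run that uses $O_t$ for query $t$. Its state $\widetilde\psi^t$ before that query depends only on $v_1,\ldots,v_{t-1}$. Both oracles are block diagonal in the query point, so $\mathbb E\|(O-O_t)\widetilde\psi^t\|^2\le4\zeta$. By the triangle inequality, the expected distance between the final states of the two runs is at most $2k\sqrt\zeta$.

The modified final state depends only on $v_1,\ldots,v_{k-1}$, so its output solves the instance with probability at most $\zeta$. The true success probability is at most $\zeta+2k\sqrt\zeta$, which is at most $1/48$ for the stated $d'$. ∎

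### G.3 Independent copies

**Proof of Theorem 5.3.** We may defer all measurements to the end. Suppose the loss indices contain $K$ disjoint blocks that carry independent, identically distributed instances. Suppose also that a $Q$-query algorithm solves a uniformly random block with probability at least $\beta_0$.

The query weights of the blocks sum to at most $Q$. Place a single unknown instance in a random block, and generate the other instances ourselves. Their oracles then become fixed unitaries. By Lemma 5.1 and Jensen's inequality, some $(k-1)$-query algorithm solves the single instance with probability at least

$$
\beta_0-2\sqrt{Q/(Kk)}. \tag{11}
$$

*Part 1.* Set

$$
k=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac\Gamma{16N},\sqrt{\frac\kappa{64N}}\Big\}\Big\rfloor\Big\}.
$$

Write $x=(R/\sqrt N)(z_1,\ldots,z_N)$ with $z_j\in\mathbb R^{d'}$, so that $x\in\mathcal X$ means $\sum_j\|z_j\|^2\le N$. Take independent random instances $\widetilde g_1,\ldots,\widetilde g_N$ of (6), and define

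$$
f_j(x)=4\varepsilon\sqrt k\;\widetilde g_j(z_j).
$$

The Lipschitz constant is at most $4\varepsilon\sqrt{kN}/R\le G$. For $k=1$ the losses are affine. For $k\ge2$ their smoothness is at most $64k^2N\varepsilon/R^2\le L$.

Choosing $z_j=-k^{-1/2}\sum_iv_i$ in every block makes every loss at most $-4\varepsilon$. Since $\mathcal P$ contains the uniform distribution, an $\varepsilon$-solution has average loss at most $-3\varepsilon$.

An unsolved block has $\widetilde g_j(z_j)\ge-(k+1)\gamma$. Every block has

$$
\widetilde g_j(z_j)\ge-\|z_j\|/\sqrt k-(k+1)\gamma,
$$

because the largest of the $\langle v_i,z_j\rangle$ is at least their mean. Also, $(k+1)\gamma\le1/(2\sqrt k)$. If a fraction $\beta$ of the blocks is solved, Cauchy–Schwarz bounds the average loss below by $-4\varepsilon\sqrt\beta-2\varepsilon$. An $\varepsilon$-solution therefore has $\beta\ge1/16$.

We may thus take $K=N$ and $\beta_0=1/24$ in (11). Lemma 5.2 forces

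$$
Q\ge Nk/96^2=\Omega\big(\min\{\Gamma,\ N+\sqrt{N\kappa}\}\big).
$$

*Part 2.* Let $K=\lfloor\Gamma/16\rfloor$ and $n=\lfloor N/K\rfloor$. Form $K$ blocks of $n$ indices, and write $x=(R/\sqrt K)(z_1,\ldots,z_K)$. In block $i$, one uniformly random index has loss $4\varepsilon\langle v_i,z_i\rangle$, where $v_i$ is a random unit vector. All other losses equal $-4\varepsilon$. These losses are affine and $G$-Lipschitz, and the optimal value is $-4\varepsilon$.

Call block $i$ solved if $\langle v_i,z_i\rangle\le-3/4$. An $\varepsilon$-solution solves every block, so we may take $\beta_0=2/3$.

For one block, use the hybrid argument of Bennett et al. (1997), replacing all its losses by the constant $-4\varepsilon$. In the modified run, each query has expected weight at most $1/n$ on the special index. After $q$ queries, the expected distance between the final states is at most $2q/\sqrt n$. The modified output is independent of $v_i$ and has norm at most $\sqrt K$. For large $d'$, it solves the block with probability at most $1/12$.

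With $k=\lceil\sqrt n/8\rceil$, an algorithm making $k-1$ queries therefore succeeds with probability at most $1/3$. Now (11) gives $Q\ge Kk/36=\Omega(\sqrt{N\Gamma})$. ∎
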